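# Dimension Reduction from $l_q$ to $l_p$, $p<q$, Based on Stable Distributions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that, for fixed $1\le q\le 2$, $0<p<q$ and $\epsilon>0$, every set of $n$ points in $l_q$ embeds with distortion $1+\epsilon$ into $l_p^k$, where $k=O((\log n)^{q/(q-p)})$. Thus the $l_1$ norm, which does not admit polylogarithmic dimension reduction into $l_1$, admits it into every fractional norm $l_p$, $p<1$. In this case the dimension is optimal up to a factor of $\log n$. For $q>1$ the target can be $l_1$ itself.

The embedding is a nonlinear correction of the $q$-stable projection used in locality-sensitive hashing. We also analyze the uncorrected linear projection, for all $0<p<q\le2$. It has distortion $1+\epsilon$ on a random subset containing each point with probability 99%, using $O(\log n)$ rows if $p<q/2$ and $O((\log n)^{p/(q-p)})$ rows if $p>q/2$. For $q<2$ both bounds are tight for this projection.

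## 1. INTRODUCTION

Algorithms for similarity search and clustering often begin by replacing long feature vectors with short ones. For the Euclidean norm this step is justified by the Johnson–Lindenstrauss lemma [10]: $O(\log n)$ Gaussian projections preserve all distances among $n$ points up to a factor $1+\epsilon$.

For $l_q$ with $q<2$, the counterpart of the Gaussian is the $q$-stable distribution. Indyk [9] used it to estimate distances. Datar, Immorlica, Indyk and Mirrokni [5] used it to build locality-sensitive hashing (LSH) for every $q\in(0,2]$, including the fractional norms $q<1$. However, stable distributions have heavy tails, and a single projection can stretch some pair of points by a factor polynomial in $n$. Both papers avoid this difficulty by ignoring large values, through medians in [9] and collisions in [5]. The result is a sketch or a hash function, and not a point set in a low-dimensional $l_p$ space.

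Part of the difficulty is inherent. For $1\le q<2$, linear embeddings with constant distortion need dimension $n^{\Omega(1)}$ [13]. From $l_1$ to $l_1$, nonlinear embeddings do too [4, 14]. Stable projections give low-dimensional embeddings with one-sided guarantees (see [7, 9]), or for a bounded range of distances [3].

When all distances must be preserved up to $1+\epsilon$, the best earlier bounds we know are much larger. For the target $l_p$ with $p<2$, dimension $O(n)$ suffices [21]. For $q>1$, a recent preprint [19] achieves dimension $n^{o(1)}$ with target $l_q$; for $q\le 2$ this gives the same bound with target $l_1$ [11]. See [18] for related lower bounds and questions.

In this paper we show that an arbitrarily small fixed decrease of the exponent makes the dimension polylogarithmic. Fix $0<p<q\le2$ and $\epsilon,\delta\in(0,1)$.

- If $q\ge1$, any $n$ points in $l_q$ embed with distortion $1+\epsilon$ into $l_p^k$, where $k=O((\log n)^{q/(q-p)})$ (Theorem 2). For example, $O(\log^2 n)$ dimensions suffice from $l_1$ to $l_{1/2}$, and $O(\log^3 n)$ from $l_{3/2}$ to $l_1$. The embedding can be found in randomized polynomial time.

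- For $q=1$, constant distortion requires $k=\Omega((\log n)^{1/(1-p)-1})$ on some point sets (Theorem 4).

- The linear, data-independent stable projection has distortion $1+\epsilon$ on *all* pairs from a subset that misses each point with probability at most $\delta$. It needs $O(\log n)$ rows if $p<q/2$, and $O((\log n)^{p/(q-p)})$ rows if $p>q/2$ (Theorem 3). For $q<2$ and $\delta\le1/4$, this projection cannot use asymptotically fewer rows (Theorem 5).

- Every finite-dimensional norm that has an LSH family with constant parameters admits polylogarithmic dimension reduction, with constant distortion, into each $l_p$, $p<1$ (Corollary 1).

The upper bounds rest on one fact: the pairs that a stable projection stretches badly can all be eliminated by deleting few points. To prove it, we attach to each point and each scale a distribution on the data, called a *cloud*. Clouds of nearby points overlap. We keep a point if, at every scale, its projection is close to the projections of most of its cloud. Any two kept points then have a common witness, so their distance is not stretched much.

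Several ingredients have precedents. Overlapping distributions of this kind are used for Lipschitz extension in [15]. Paying a single logarithm for all scales goes back to [6], and is combined with deletion of points in [17]. Our proof of that bound is a variant of the relation between information and estimation error in Gaussian noise [8]. Deleting bad points and extending from the rest is the Lipschitz truncation method of analysis [1]. Our use of order statistics is in the spirit of [16].

### 1.1 Notations and problem definitions

We write $l_q^d$ for $\mathbb R^d$ with $\|v\|_q=(\sum_i|v_i|^q)^{1/q}$, and $|v|$ for the Euclidean norm. Throughout, $0<p<q\le2$, and $P\subset l_q^d$ is a set of $n\ge4$ points. We put
$$\rho(x,y)=\|x-y\|_q,\qquad L=\lceil\ln n\rceil .$$

The *slope* of $f:P\to\mathbb R$ on a pair $x\ne y$ is $|f(x)-f(y)|/\rho(x,y)$. The *distortion* of $F:P\to l_p^k$ is the ratio of the largest to the smallest value of $\|F(x)-F(y)\|_p/\rho(x,y)$.

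We call $P$ *$D$-metric* if there is a metric $d_0$ on $P$ with $d_0\le\rho\le Dd_0$. For $q\ge1$, every set is $1$-metric.

Given $\epsilon\in(0,1)$, let $\eta=p\epsilon/20$. Then $((1+3\eta)/(1-3\eta))^{1/p}\le1+\epsilon$. So to obtain distortion $1+\epsilon$, it suffices to keep all ratios $\|F(x)-F(y)\|_p^p/\rho(x,y)^p$ within a factor $1\pm3\eta$ of a common value.

## 2. STABLE PROJECTIONS

A *standard $q$-stable* variable $X$ has characteristic function $e^{-|t|^q}$ [23]. If $a\in\mathbb R^d$ has independent standard $q$-stable entries, then $a\cdot v$ is distributed as $\|v\|_qX$.

DEFINITION 1. *The stable projection with $k$ rows is the linear map $A=(f_1,\dots,f_k)$, where $f_i(v)=a_i\cdot v$ and $a_1,\dots,a_k$ are independent copies of $a$.*

The usual truncation inequality for characteristic functions gives, for $\lambda>0$,
$$\Pr[|X|>\lambda]\le\frac\lambda2\int_{-2/\lambda}^{2/\lambda}|t|^q\,dt\le3\lambda^{-q}.\tag{1}$$
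Hence $\mu=E|X|^p$ is finite and positive. Integrating (1), for every $B>0$ we get
$$0\le\mu-E\min(|X|,B)^p\le\frac{3p}{q-p}B^{p-q}.\tag{2}$$

The slopes of $f_1,\dots,f_k$ on a fixed pair are independent copies of $|X|$. By (1) and $\binom kj\le(ek/j)^j$,
$$\Pr[\text{at least $j$ of these slopes exceed }\lambda]\le\Big(\frac{3ek}{j\lambda^q}\Big)^j.\tag{3}$$

We also use Schoenberg's theorem [22]. Since $q\le 2$, there are vectors $\hat x\in\mathbb R^n$, for $x\in P$, such that
$$|\hat x-\hat y|^2=\rho(x,y)^q .$$

## 3. REMOVING THE LARGE SLOPES

THEOREM 1. *Let $0<q\le2$, let $A$ be the stable projection with $k$ rows, let $1\le j\le L$ be an integer, and let $\delta>0$. There is a random set $Q\subseteq P$, determined by $A$ and additional independent randomness, such that:*

- *$\Pr[x\notin Q]\le\delta^j$ for every $x\in P$;*
- *on every pair of points of $Q$, at most $2j-2$ rows of $A$ have slope greater than*
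$$\Big(\frac{6400\,kL}{\delta j^2}\Big)^{1/q}.$$

For $k=j=1$, the theorem says that one stable projection has Lipschitz constant $O((\log n/\delta)^{1/q})$ on most of $P$. A union bound over pairs would give a power of $n$. We prove the theorem after two lemmas.

### 3.1 Clouds

For $\beta>0$ and $u\in\mathbb R^n$, define a probability distribution on $P$ by
$$w_{\beta,u}(z)=\frac{e^{-\beta|\hat z-u|^2}}{\sum_{z'\in P}e^{-\beta|\hat z'-u|^2}}.$$
Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. The *cloud* of $u$ at scale $\beta$ is the distribution
$$\pi_{\beta,u}=E_\xi\,w_{\beta,\;u+\xi/(2\sqrt\beta)} .$$
For $x\in P$ we abbreviate $\pi_{\beta,\hat x}$ to $\pi_{\beta,x}$. Clouds do not depend on $A$.

LEMMA 1. *Let $x,y\in P$ and $Z,Z'\subseteq P$. If $\pi_{\beta,x}(Z)$ and $\pi_{\beta,y}(Z')$ are both less than $\frac14e^{-\beta\rho(x,y)^q}$, then $Z\cup Z'\ne P$.*

**Proof:** Let $m=(\hat x+\hat y)/2$ and $\sigma=1/(2\sqrt\beta)$. The density of $N(m,\sigma^2I)$ with respect to $N(\hat x,\sigma^2I)$ has second moment
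$$e^{|m-\hat x|^2/\sigma^2}=e^{\beta\rho(x,y)^q}.$$
Since $0\le w_{\beta,u}(Z)\le1$, the Cauchy–Schwarz inequality gives
$$\pi_{\beta,m}(Z)^2\le e^{\beta\rho(x,y)^q}\,\pi_{\beta,x}(Z)<1/4 .$$
Thus $\pi_{\beta,m}(Z)<1/2$, and likewise $\pi_{\beta,m}(Z')<1/2$. ∎

The next lemma bounds the size of the clouds of a point over all scales together.

LEMMA 2. *For $x\in P$ and every integer $1\le j\le L$,*
$$\int_0^\infty\sum_{z\in P}\pi_{\beta,x}(z)\,\big(\beta\rho(x,z)^q\big)^j\,\frac{d\beta}\beta\le\frac32(4L)^j .$$

**Proof:** Let $v_z=\hat z-\hat x$ and $t_z=\beta|v_z|^2=\beta\rho(x,z)^q$. Expanding the square shows that $\pi_{\beta,x}(z)=E\,w(z)$, where
$$w(z)=\frac{e^{\sqrt\beta\,\xi\cdot v_z-\beta|v_z|^2}}{W},\qquad W=\sum_ze^{\sqrt\beta\,\xi\cdot v_z-\beta|v_z|^2}.$$
The term $z=x$ equals 1, so $W\ge1$. Therefore $\psi(\beta)=E\ln W$ is nonnegative. It tends to $\ln n$ as $\beta\to0$.

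Put $\bar v=\sum_zw(z)v_z$. The gradient of $w(z)$ in $\xi$ is $\sqrt\beta\,w(z)(v_z-\bar v)$. Gaussian integration by parts gives
$$E\sum_zw(z)\,\xi\cdot v_z=\sqrt\beta\;E\Big[\sum_zw(z)|v_z|^2-|\bar v|^2\Big].$$
Consequently,
$$\psi'(\beta)=E\sum_zw(z)\Big(\frac{\xi\cdot v_z}{2\sqrt\beta}-|v_z|^2\Big)\le-\frac12\sum_z\pi_{\beta,x}(z)|v_z|^2 .$$
Integrating over $\beta$, we obtain
$$\int_0^\infty\sum_z\pi_{\beta,x}(z)\,t_z\,\frac{d\beta}\beta\le2L.\tag{4}$$

We now split the integral in the lemma. By (4), the terms with $t_z\le4L$ contribute at most $(4L)^{j-1}\cdot2L=\frac12(4L)^j$.

For the terms with $t_z>4L$, the bound $W\ge1$ gives
$$\pi_{\beta,x}(z)\le E\,e^{\sqrt\beta\,\xi\cdot v_z-t_z}=e^{-t_z/2}\le\frac1n\,e^{-t_z/4}.$$
For each $z\ne x$ we have $d\beta/\beta=dt_z/t_z$. So these terms contribute at most
$$\int_0^\infty t^{j-1}e^{-t/4}\,dt=4^j(j-1)!\le(4L)^j .\qquad∎$$

### 3.2 Proof of Theorem 1

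Choose $\theta$ uniformly in $[0,1)$, independently of $A$, and use the scales $\beta=2^{i+\theta}$, $i\in\mathbb Z$. For any nonnegative measurable $h$,
$$E_\theta\sum_ih(2^{i+\theta})=\frac1{\ln2}\int_0^\infty h(\beta)\,\frac{d\beta}\beta.\tag{5}$$

Let $M=800L/\delta$ and $\tau_\beta=(Mk/(j\beta))^{1/q}$. Define
$$Z_\beta(x)=\{z\in P:\ |f_i(z)-f_i(x)|>\tau_\beta\text{ for at least $j$ indices }i\}.$$
Let $Q$ consist of the points $x$ that satisfy
$$\pi_{\beta,x}(Z_\beta(x))<e^{-j}/4\quad\text{at every chosen scale }\beta.\tag{6}$$

First we bound the probability of deleting $x$. By (3),
$$\Pr_A[z\in Z_\beta(x)]\le\big(3e\beta\rho(x,z)^q/M\big)^j .$$
Apply Markov's inequality at each scale and sum over the scales. By (5) and Lemma 2,
$$\Pr[x\notin Q]\le4e^j\Big(\frac{3e}M\Big)^j\frac{3\,(4L)^j}{2\ln2}\le9\Big(\frac{12e^2L}M\Big)^j\le\delta^j .$$
The last step uses $108e^2<800$.

Now let $x,y\in Q$ be distinct. Take the chosen scale $\beta$ for which $j/2<\beta\rho(x,y)^q\le j$. By (6) and Lemma 1, some point $z$ lies outside $Z_\beta(x)\cup Z_\beta(y)$. Comparing both $x$ and $y$ with $z$, we get $|f_i(x)-f_i(y)|\le2\tau_\beta$ for all but at most $2j-2$ indices $i$. Finally,
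$$(2\tau_\beta)^q\le\frac{4Mk}{j\beta}\le\frac{8Mk}{j^2}\,\rho(x,y)^q=\frac{6400\,kL}{\delta j^2}\,\rho(x,y)^q .\qquad∎$$

## 4. OUR EMBEDDING SCHEME

### 4.1 The embedding

THEOREM 2. *Let $0<p<q\le2$ and $\epsilon\in(0,1)$. Every $D$-metric set of $n$ points in $l_q^d$ embeds into $l_p^k$ with distortion at most $1+\epsilon$, where*
$$k\le C_{p,q}\,\frac{\log n}{\epsilon^2}\Big(\frac{D^q\log n}\epsilon\Big)^{p/(q-p)}.$$
*In particular, for $1\le q\le2$ this holds for every $n$-point set, with $D=1$.*

**Proof:** Define $K$ by
$$\Big(12800\,D^qL+\frac{3p}{q-p}\Big)K^{p-q}=\eta\mu .$$

We first construct one coordinate. Draw a stable projection $f$ with one row. Apply Theorem 1 with $j=1$ and $\delta=6400D^qL/K^q$. On the resulting set $Q$,
$$|f(x)-f(y)|\le(K/D)\,\rho(x,y)\le Kd_0(x,y).$$
For $x\in P$, put
$$g(x)=\min_{z\in Q}\big(f(z)+Kd_0(x,z)\big),$$
and put $g=0$ if $Q$ is empty. Then $g=f$ on $Q$. By the triangle inequality for $d_0$, all slopes of $g$ on $P$ are at most $K$.

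Fix a pair $x\ne y$. Let $Y$ and $|X|$ be the slopes of $g$ and $f$ on this pair. The variables $Y^p$ and $\min(|X|,K)^p$ lie in $[0,K^p]$, and they agree when $x,y\in Q$. Together with (2), this gives
$$|EY^p-\mu|\le2\delta K^p+\frac{3p}{q-p}K^{p-q}=\eta\mu .$$

Now let $F=(g_1,\dots,g_k)$ consist of independent copies of $g$, where $k=\lceil18K^pL/(\eta^2\mu)\rceil$. The ratio $\|F(x)-F(y)\|_p^p/\rho(x,y)^p$ is a sum of $k$ independent copies of $Y^p$. Since $EY^p\ge\mu/2$, the Chernoff bound shows that this sum is within a factor $1\pm\eta$ of its mean, except with probability
$$2\exp\Big(-\frac{\eta^2k\mu}{6K^p}\Big)\le2n^{-3}.$$
So with probability at least $1-1/n$, all the ratios lie in $(1\pm3\eta)k\mu$. Substituting the value of $K$ gives the bound on $k$. ∎

For $q<1$, some assumption like the $D$-metric condition is necessary. Consider the points $e_1+\dots+e_i$, $0\le i<n$, and a non-expanding embedding into $l_p^k$ with distortion $\alpha$. Consecutive images are at $l_1$ distance at most 1. Hence the first and last images are at $l_p$ distance at most $k^{1/p-1}(n-1)$. That distance is at least $(n-1)^{1/q}/\alpha$, so $k=n^{\Omega(1)}$ for fixed $\alpha$.

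### 4.2 Implementation

We assume unit-cost real arithmetic, including elementary functions and sampling from the distributions above. For $q<1$ we assume that $d_0$ is given.

The vectors $\hat x$ are obtained by factoring their Gram matrix. The proof of Theorem 1 uses one scale per pair, so condition (6) needs to be tested at no more than $n^2$ scales. For $j=1$ its threshold is $1/(4e)\approx0.092$. We estimate each cloud mass by sampling, and delete $x$ if one of its estimates exceeds $0.07$.

With $O(\log(nk))$ samples per estimate, all estimates are accurate to $0.02$ with probability at least $1-1/n$. For the analysis, replace each inaccurate estimate by the exact value; this keeps the coordinates independent. Every kept point then satisfies (6) at the tested scales. Every deleted point has a cloud mass above $0.05$, so the bound on the deletion probability at most doubles. This changes only the constant in $K$. The total time is polynomial in $n$, $d$ and $k$.

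### 4.3 Other distances

A finite subset of $L_q$, or of infinite-dimensional $l_q$, embeds into some $l_q^d$ with distortion arbitrarily close to 1. We use this below without comment.

Recall that a hash family is *$(1,c,p_1,p_2)$-sensitive* if points within distance 1 collide with probability at least $p_1$, and points farther apart than $c$ collide with probability at most $p_2$.

COROLLARY 1. *Let $V$ be a finite-dimensional normed space with a $(1,c,p_1,p_2)$-sensitive family, where $p_1>p_2$, and let $0<p<1$. Every $n$-point subset of $V$ embeds into $l_p^k$ with distortion $C$ and $k\le C(\log n)^C$. The constant $C$ depends only on $c,p_1,p_2$ and $p$.*

**Proof:** Take $s=O((p_1-p_2)^{-2})$ independent hash functions and compose each with a random map to one bit. This gives an $s$-bit sketch that distinguishes distance at most 1 from distance above $c$, with probability $0.9$.

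By [2, Theorem 1.2], a finite-dimensional norm with such a sketch embeds linearly into $l_q$ with distortion $O(sc/(1-q))$, for every $q\in(2/3,1)$. Choose such a $q>p$. The image of any subset of $V$ is then $D$-metric with $D=O(sc/(1-q))$, and Theorem 2 applies. ∎

Conversely, composing such an embedding with the hash functions of [5] gives an LSH family with constant parameters on the embedded set.

COROLLARY 2. *Fix $0<p<1/2$ and $\epsilon\in(0,1)$. Every $n$-point metric $d_0$ of negative type (that is, with $\sqrt{d_0}$ Euclidean) embeds into $l_p^k$ with distortion $1+\epsilon$ and $k=O((\log n)^{1/(1-2p)})$.*

**Proof:** Finite Euclidean metrics are nonnegative combinations of cut metrics, so $\sqrt{d_0(x,y)}=\sum_Sc_S|1_S(x)-1_S(y)|$ with $c_S\ge0$. The map $x\mapsto(c_S^2\,1_S(x))_S$ is an isometry into $l_{1/2}$. Apply Theorem 2 with $q=1/2$ and $D=1$. ∎

COROLLARY 3. *A closed subspace $V$ of $L_1$ is reflexive if and only if its $n$-point subsets embed into $l_1^k$ with bounded distortion and $k=(\log n)^{O(1)}$. The constants may depend on $V$.*

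**Proof:** A reflexive subspace of $L_1$ embeds isomorphically into $L_q$ for some $q\in(1,2]$ [20], so Theorem 2 applies with $p=1$. A nonreflexive one contains an isomorphic copy of $l_1$ [12], and therefore requires $k=n^{\Omega(1)}$ [4]. ∎

## 5. ANALYSIS OF THE LINEAR PROJECTION

We now leave the projection uncorrected and use Theorem 1 for all values of $j$. No triangle inequality is needed here. Put
$$\kappa(n)=\begin{cases}\log n&\text{if }p<q/2,\\ \log n\,(\log\log n)^2&\text{if }p=q/2,\\ (\log n)^{p/(q-p)}&\text{if }p>q/2.\end{cases}$$

THEOREM 3. *For $0<p<q\le2$ and $\epsilon,\delta\in(0,1)$ there is a constant $C=C(p,q,\epsilon,\delta)$ with the following property. Let $P\subset l_q^d$ have $n$ points, and let $A$ be the stable projection with $k\ge C\kappa(n)$ rows. There is a random set $Q\subseteq P$ such that $\Pr[x\notin Q]\le\delta$ for every $x\in P$, and $A:Q\to l_p^k$ has distortion at most $1+\epsilon$.*

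**Proof:** For a pair of points, let $s_1\ge\dots\ge s_k$ be the slopes of the rows of $A$, and put $s_r=0$ for $r>k$. We need $\sum_rs_r^p\in(1\pm3\eta)k\mu$ for all pairs in $Q$. Define the constant $B$ by
$$\frac{30q}{\delta(q-p)}B^{p-q}=\eta\mu .$$
We bound three contributions separately.

**Truncated slopes.** By (2), the mean of $\sum_r\min(s_r,B)^p$ lies between $(1-\eta)k\mu$ and $k\mu$. For $C$ large enough, Hoeffding's inequality and a union bound show that, except with probability $\delta/3$, every pair in $P$ satisfies
$$(1-2\eta)k\mu\le\sum_r\min(s_r,B)^p\le(1+\eta)k\mu.\tag{7}$$

**Large slopes of rank above $2L$.** Let $\lambda_r=(30k/(\delta r))^{1/q}$. By (3),
$$\Pr[s_r>\lambda_r]\le(e\delta/10)^r\le\delta e^{-r}.$$
Sum this over all $r>2L$ and all pairs. Except with probability $\delta/3$, every pair in $P$ satisfies
$$s_r\le\lambda_r\quad\text{for all }r>2L.\tag{8}$$
Under (8), a rank $r>2L$ with $s_r>B$ must satisfy $r<R$, where $R=30k/(\delta B^q)$. These slopes contribute at most
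$$\sum_{1\le r<R}\lambda_r^p\le\Big(\frac{30k}\delta\Big)^{p/q}\frac{R^{1-p/q}}{1-p/q}=\eta k\mu.\tag{9}$$

**The $2L$ largest slopes.** For each $j=1,\dots,L$, let $Q_j$ be the set given by Theorem 1 with parameter $\delta/4$. A fixed point is missing from $\bigcap_jQ_j$ with probability at most $\sum_j(\delta/4)^j\le\delta/3$. For every pair in this intersection,
$$s_{2j}\le s_{2j-1}\le\Big(\frac{25600\,kL}{\delta j^2}\Big)^{1/q}.$$
Therefore
$$\sum_{r\le2L}s_r^p\le2\Big(\frac{25600\,kL}\delta\Big)^{p/q}H,\qquad H=\sum_{j=1}^Lj^{-2p/q}.\tag{10}$$

The right side of (10) is at most $\eta k\mu$ once $k$ exceeds a constant multiple of $L^{p/(q-p)}H^{q/(q-p)}$. In the three cases defining $\kappa$, the sum $H$ is $O(L^{1-2p/q})$, $O(\log L)$ and $O(1)$, respectively. In each case $k\ge C\kappa(n)$ suffices.

Let $Q=\bigcap_jQ_j$ if (7) and (8) hold for all pairs, and let $Q$ be empty otherwise. Each point is missing from $Q$ with probability at most $\delta$. For a pair in $Q$, the lower bound on $\sum_rs_r^p$ follows from (7). The upper bound follows by adding (7), (9) and (10). ∎

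## 6. CONCLUSIONS

Stable distributions give more than sketches and hash functions. For $1\le q\le 2$ they give near-isometric embeddings of $n$-point subsets of $l_q$ into polylogarithmic dimension, provided the target exponent is below $q$. The results have the following limitations.

- The exponents of $\log n$ grow without bound as $p$ approaches $q$. For $q=1$ this is unavoidable.
- For embeddings of all the points from $l_1$ to $l_p$, we do not determine the optimal exponent of $\log n$. It lies between $\max(1,\frac p{1-p})$ and $1+\frac p{1-p}$. In particular, we do not know whether $O(\log n)$ dimensions suffice for $p<1/2$.
- The embedding of Theorem 2 depends on the data, as does the set $Q$ in Theorem 3. We do not claim a faster query algorithm for near neighbor search.

## APPENDIX

## A. A LOWER BOUND FOR ARBITRARY EMBEDDINGS

We use the diamond point set of [4] and an induction in the style of [14], with a convex potential suited to $p<1$.

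THEOREM 4. *Let $0<p<1$. For every $n\ge4$ there is an $n$-point subset of $l_1$ such that every embedding of it into $l_p^k$ with distortion $\alpha$ has*
$$k\ge c_p\,(\alpha^{-2}\log n)^{p/(1-p)},$$
*where $c_p>0$ depends only on $p$.*

**Proof:** Let $T=\lfloor\log_4n\rfloor$. We build the set inside $\{0,1\}^{2^T}$, starting from one edge that joins the all-zero and all-one vectors. The endpoints $u,v$ of each edge differ exactly on one block of coordinates, where $u$ is zero.

To refine an edge, add the two points $a,b$ obtained from $u$ by switching on the first or the second half of this block. Then replace the edge by $(u,a)$, $(a,v)$, $(u,b)$ and $(b,v)$. Note that $\|a-b\|_1=\|u-v\|_1$. After $T$ rounds there are at most $4^T$ points, and we add arbitrary points to reach $n$.

Scale the embedding $F$ so that
$$\|x-y\|_1/\alpha\le\|F(x)-F(y)\|_p\le\|x-y\|_1 .$$
To an edge $(u,v)$ of length $\ell$, assign the vector $s=(F(v)-F(u))/\ell$. Then $\|s\|_1\le\|s\|_p\le1$.

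Let $\tau=k^{-1/p}$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=(|t|+\tau)^{p-2}$, and put $\Phi(s)=\sum_i\varphi(s_i)$. Since $|\varphi'|\le\tau^{p-1}/(1-p)$, every edge satisfies
$$0\le\Phi(s)\le\frac{k^{(1-p)/p}}{1-p}.\tag{11}$$

When an edge is refined, the two new edges through $a$ have vectors $s\pm h_a$, where $h_a=(2F(a)-F(u)-F(v))/\ell$. The same holds for $b$. Since $\|h_a-h_b\|_p\ge2/\alpha$, some $h\in\{h_a,h_b\}$ has $\|h\|_p^p\ge\alpha^{-p}/2$.

Let $r_i=|s_i|+|h_i|+\tau$. Then
$$\sum_ir_i^p\le\|s+h\|_p^p+\|s-h\|_p^p+k\tau^p\le3 .$$
By Hölder's inequality,
$$\frac{\alpha^{-p}}2\le\sum_i|h_i|^p\le\Big(\sum_ih_i^2r_i^{p-2}\Big)^{p/2}\Big(\sum_ir_i^p\Big)^{1-p/2}.$$
Hence $\sum_ih_i^2r_i^{p-2}\ge6^{-2/p}\alpha^{-2}$. Taylor's formula now gives
$$\frac{\Phi(s+h)+\Phi(s-h)}2-\Phi(s)\ge\frac12\sum_ih_i^2r_i^{p-2}\ge\frac{6^{-2/p}}{2\alpha^2}.$$

So in each round we can pass to a new edge on which $\Phi$ is larger by at least this amount. After $T$ rounds, (11) gives $k^{(1-p)/p}\ge(1-p)\,6^{-2/p}\,T/(2\alpha^2)$. ∎

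## B. A LOWER BOUND FOR THE LINEAR PROJECTION

For $\delta\le1/4$, the set $Q$ of Theorem 3 has more than $n/2$ points with probability at least $1/2$. The next theorem therefore shows that $\kappa(n)$ has the optimal order when $q<2$ and $p\ne q/2$.

THEOREM 5. *Let $0<p<q<2$ and $\alpha\ge1$. There is $c=c(p,q,\alpha)>0$ such that the following holds whenever $n$ is a sufficiently large power of two and*
$$k<c\,\max\big(\log n,\ (\log n)^{p/(q-p)}\big).$$
*For some $n$-point set in $l_q$, with probability at least $0.9$, the stable projection into $l_p^k$ has distortion greater than $\alpha$ on every subset of more than $n/2$ points.*

**Proof:** We distinguish two cases.

**Case 1: $p\le q/2$.** Take the points $e_1,\dots,e_n$. Suppose $N$ of them embed into $l_p^k$ with all distances in $[1,\alpha]$. Since $p<1$, the function $\|\cdot\|_p^p$ is subadditive. Thus the balls of radius $3^{-1/p}$ around the images are disjoint, and they lie in one ball of radius $(\alpha^p+1/3)^{1/p}$. Comparing volumes gives $N\le(3\alpha^p+1)^{k/p}$. For small $c$ this is at most $n/2$. This argument applies to every embedding, linear or not, and to every $p<1$.

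**Case 2: $p>q/2$.** Take the cube $\{0,1\}^m$, where $m=\log_2n$. A subset with more than $n/2$ points contains an edge of the cube in every direction. So the distortion of $A$ on that subset is at least the ratio of the $l_p$ norms of any two columns of $A$.

By Markov's inequality, the first column has norm at most $(20\mu k)^{1/p}$ with probability at least $0.95$. Since $q<2$, there is $c_q>0$ such that $\Pr[|X|>\lambda]\ge c_q\lambda^{-q}$ for all $\lambda\ge1$ [23]. Hence, with probability at least $1-e^{-3}>0.95$, some entry of $A$ exceeds $(c_qkm/3)^{1/q}$ in absolute value.

When both events occur, the distortion is at least
$$\frac{(c_qkm/3)^{1/q}}{(20\mu k)^{1/p}} .$$
This exceeds $\alpha$ when $k$ is below a sufficiently small constant multiple of $m^{p/(q-p)}$. ∎
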